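\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newcommand{\defn}[1]{\emph{\textbf{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\paragraph}[1]{\vspace{.4cm}\noindent\textbf{#1} }

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{From One Percent to Chernoff: \\ Tail Bounds for Stationary Reversible Walks in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that, in some metric space, every stationary reversible finite-state Markov chain has a $1\%$ chance of ending near its starting point, as long as its expected cost stays within a given budget. We prove that every such chain with short steps then satisfies a Chernoff bound on how far it travels. The result has four features:
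\begin{itemize}[noitemsep]
\item it holds for any metric and any symmetric cost, and its hypothesis is needed at only one scale;
\item in every space of Markov type $2$, it gives both the Gaussian and the Poisson regime of Bennett's inequality for chains with bounded steps;
\item its Gaussian regime has matching lower bounds on a family of lamplighter spaces, including the dependence on the Markov type constant;
\item when the hypothesis holds at all scales, with square-root scaling, it extends to a Burkholder--Davis--Gundy inequality for steps of any size.
\end{itemize}
In particular, these chains satisfy dimension-free Chernoff bounds in all Alexandrov spaces of nonnegative curvature, and weak Markov type $2$ is equivalent to Markov type $2$.
\end{abstract}

\section{Introduction}

A Chernoff bound turns a statement about typical behavior into a statement about rare behavior. Kuszmaul's combinatorial proof \cite{Kus25} makes this especially clear. It rests on three ingredients: a constant-probability bound on the displacement, the triangle inequality, and the ability to restart the process at a checkpoint.

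The first two ingredients make sense in any metric space. The usual substitute for a mean-zero sum in that setting, going back to Ball \cite{Bal92}, is a stationary reversible Markov chain. But such a chain lacks the third ingredient. At a checkpoint it is no longer stationary, and it may be about to move in a straight line for a long time. The known ways around this map the chain into a normed space and split it into martingales \cite{NPSS06,DLP13}.

In this paper we show that no linear structure is needed. The resulting bound has four features:
\begin{enumerate}
\item \textbf{A Weak Hypothesis:} It is enough that every chain stays near its start with probability $1\%$, or any other fixed positive probability. Nothing is assumed about the other $99\%$.
\item \textbf{Generality:} The metric and the way steps are charged are arbitrary. The hypothesis concerns a single scale, so no power law is required.
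\item \textbf{The Classical Shapes:} Under square-root scaling we recover the Gaussian and Poisson tails, as well as a square-function inequality whose constant grows like $\sqrt q$.
\item \textbf{Lower Bounds:} The Gaussian bound is tight in the deviation and in the constant of the space at the same time.
\end{enumerate}
As in \cite{Kus25}, everything is up to constant factors, and we make no effort to keep them small.

\paragraph{The setting.}
Let $(X,d)$ be a metric space. A \defn{walk} is a stationary reversible Markov chain $Z_0,Z_1,\ldots$ on a finite set $\Omega$, together with a map from $\Omega$ to $X$. Distances between states are measured between their images. We write $P$ for the transition matrix and $\pi$ for the stationary distribution, which we take to be positive. Stationarity and reversibility are both needed. A biased walk on a path is reversible, yet moves at linear speed when started at the wrong end. A rotation of a regular polygon is stationary, and also moves at linear speed.

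A \defn{cost function} is a symmetric function $c:X\times X\to[0,\infty]$ with $c(x,x)=0$. We consider only walks with $\E[c(Z_0,Z_1)]<\infty$. The main example is $c=d^2$, which plays the role of variance. Another is a graph in which edges cost $1$ and all other moves cost $\infty$. Define
\[
D_n=\max_{0\le s,t\le n}d(Z_s,Z_t),\qquad
S_n=\sum_{t=1}^n c(Z_{t-1},Z_t),\qquad
V_n=\sum_{t=1}^n \E[c(Z_{t-1},Z_t)\mid Z_{t-1}].
\]

For $a,\sigma>0$ and $\varepsilon\in(0,1]$, call $X$ \defn{$(a,\sigma,\varepsilon)$-slow} if every walk whose steps have length at most $\sigma$ satisfies
\begin{equation}\label{eq:slow}
\Pr[d(Z_0,Z_t)\le\sigma]\ge\varepsilon\qquad\text{for all $t\ge1$ such that } t\,\E[c(Z_0,Z_1)]\le a.
\end{equation}
This is a condition on \emph{all} such walks in $X$, not just on the one that we wish to analyze. Throughout, $C$ denotes a universal constant whose value may differ between statements.

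\begin{theorem}[Chernoff Bound in a Metric Space]\label{thm:main}
Suppose that $X$ is $(a,\sigma,\varepsilon)$-slow. Then for every walk whose steps have length at most $\sigma$, every $n\ge1$, and all reals $v>0$ and $k\ge1$,
\[
\Pr\left[D_n\ge \frac{Ck\sigma}{\varepsilon}\ \text{ and }\ V_n\le v\right]\le\left(\frac{v}{ka}\right)^{k}.
\]
The same holds with $S_n$ in place of $V_n$.
\end{theorem}

\paragraph{How to think about the bound.}
Take $a=2v/k$. The theorem then gives a recipe. Divide the budget into about $k$ groups, and find a distance $\sigma$ that a walk cannot reliably exceed on one group's budget. Except with probability $2^{-k}$, the whole walk stays within distance $O(k\sigma)$. This is the grouping principle of \cite{Kus25}, now valid in every metric space.

The familiar shapes appear when $c=d^2$ and $\sigma$ grows like $\sqrt a$. For $K\ge1$, call $X$ \defn{$(K,\varepsilon)$-diffusive} if every walk satisfies
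\begin{equation}\label{eq:diff}
\Pr\Big[d(Z_0,Z_t)^2\le K^2\,t\,\E[d(Z_0,Z_1)^2]\Big]\ge\varepsilon\qquad\text{for all }t\ge1.
\end{equation}
Recall that $X$ has \defn{Markov type $p$} with constant $M\ge1$ if every walk satisfies $\E[d(Z_0,Z_t)^p]\le M^p\,t\,\E[d(Z_0,Z_1)^p]$ for all $t$ \cite{Bal92}. By Markov's inequality, a space of Markov type $2$ is $(2M,3/4)$-diffusive.

\begin{corollary}[Bennett's Inequality in a Metric Space]\label{cor:bennett}
Suppose that $X$ is $(K,\varepsilon)$-diffusive. Let $c=d^2$, let $v>0$, and set $\mu=K^2v$. Every walk whose steps have length at most $1$ satisfies, for $1\le k\le\sqrt\mu$,
\[
\Pr[D_n\ge Ck\sqrt\mu/\varepsilon\ \text{ and }\ V_n\le v]\le2^{-k^2},\tag{small deviations}
\]
and, for $s\ge2$ with $s\mu\ge1$,
\[
\Pr[D_n\ge Cs\mu/\varepsilon\ \text{ and }\ V_n\le v]\le s^{-s\mu}.\tag{large deviations}
\]
\end{corollary}

For example, Ohta \cite{Oht09} proved that every Alexandrov space of nonnegative curvature has Markov type $2$ with constant $1+\sqrt2$. So both bounds hold with universal constants on every complete Riemannian manifold of nonnegative sectional curvature, whatever its dimension, and on the $2$-Wasserstein space over $\mathbb R^3$.

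One might hope to replace the product $kK$ in the small-deviation bound by the sum $k+K$. That is how the norm of a sum of independent bounded vectors behaves. For walks in metric spaces, the product is the truth.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
For every integer $b\ge1$ there is a metric space $X_b$, of Markov type $2$ with constant $O(b)$, with the following property. For every $n$ and every $1\le k\le\sqrt n/b$, some walk in $X_b$ with steps of length at most $1$ satisfies
\[
\Pr[d(Z_0,Z_n)\ge\Omega(kb\sqrt n)]\ge2^{-O(k^2)}.
\]
\end{theorem}

Finally, the bound on the step lengths can be removed. Theorem \ref{thm:bdg} shows that every walk in a $(K,\varepsilon)$-diffusive space satisfies
\begin{equation}\label{eq:bdg2}
\|D_n\|_q\le\frac{CK\sqrt q}{\varepsilon}\,\Big\|\Big(\sum_{t=1}^n d(Z_{t-1},Z_t)^2\Big)^{1/2}\Big\|_q\qquad\text{for all }q\ge1,
\end{equation}
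where $\|Y\|_q=\E[|Y|^q]^{1/q}$. So every metric space falls into one of two extreme cases. Either its walks satisfy Corollary \ref{cor:bennett} and \eqref{eq:bdg2} for some $K$ and $\varepsilon$, or else, for every $K$ and $\varepsilon$, some walk beats the diffusive rate by a factor of $K$ with probability more than $1-\varepsilon$.

\paragraph{Paper outline.}
\begin{itemize}
\item \textbf{Counting Crossings (Section \ref{sec:cross}).} We turn the hypothesis into a bound on the expected number of times that a walk travels a given distance.
\item \textbf{Restarting the Walk (Section \ref{sec:restart}).} We show that each further crossing costs a constant factor, in a spectral sense. This replaces the missing third ingredient.
\item \textbf{Bounded Steps (Section \ref{sec:chernoff}).} We prove Theorem \ref{thm:main}, Corollary \ref{cor:bennett} and Theorem \ref{thm:lower}.
\item \textbf{Steps of Any Size (Section \ref{sec:bdg}).} We prove \eqref{eq:bdg2}, along with its analogue for other exponents.
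\end{itemize}

\paragraph{Historical context and past work.}
Ball \cite{Bal92} introduced Markov type in order to extend Lipschitz maps. The closest work to ours is that of Naor, Peres, Schramm and Sheffield \cite{NPSS06} and of Ding, Lee and Peres \cite{DLP13}. The first of these writes a walk in a normed space in terms of a forward and a backward martingale, following Lyons and Zheng \cite{LZ88}. It deduces moment bounds in uniformly smooth spaces, with the optimal growth $\sqrt q$ on the real line \cite[Theorems 4.4 and 4.5]{NPSS06}. It also introduces \emph{weak Markov type $2$}, in which the second moment bound is replaced by the tail bound that Chebyshev's inequality would give, and proves this property for planar and doubling metrics. The second paper upgrades these to Markov type $2$, by applying the martingale decomposition to a threshold embedding into Hilbert space. By \eqref{eq:bdg2} with $q=2$, the upgrade is available in every metric space.

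In spaces that embed in this way into a $2$-uniformly smooth Banach space, Gaussian tails can be obtained from the decomposition and Pinelis's inequality \cite{Pin94}. That route is not always open. The Wasserstein space above has no coarse embedding into any Banach space of nontrivial type \cite{ANN18}.

Two other classical bounds for reversible chains answer different questions. The Carne--Varopoulos inequality \cite{Car85,Var85} gives Gaussian decay for each individual endpoint, so using it for the displacement costs a factor that depends on the volume. Chernoff bounds for expander walks \cite{Gil98} concern additive functionals and require a spectral gap.

We take the checkpoints, the grouping, and the name of Proposition \ref{prop:dim} from \cite{Kus25}. Restart arguments for independent vectors are older, and appear in the work of Hoffmann-J{\o}rgensen \cite{HJ74}. The use of level sets in Section \ref{sec:restart} is in the spirit of Maz'ya's truncation method \cite{Maz11}. Section \ref{sec:bdg} uses Burkholder's good-$\lambda$ method \cite{Bur73}, as does \cite{DLP13}. Lamplighter spaces are a standard source of examples in this area; see \cite{NP08}.

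\section{Counting Crossings: From One Percent to an Expectation}\label{sec:cross}

In this section and the next, $X$ is $(a,\sigma,\varepsilon)$-slow, and we set
\[
\ell=\lceil4/\varepsilon\rceil,\qquad r=8\ell\sigma.
\]
A \defn{crossing} in a path $(x_0,\ldots,x_n)$ is a pair of times $s<t$ with $d(x_s,x_t)\ge r$. The \defn{crossing number} $N$ of the path is the largest $j$ for which there are crossings $s_1<t_1\le s_2<t_2\le\cdots\le s_j<t_j$. Write $N_n$ for the crossing number of $(Z_0,\ldots,Z_n)$.

Reversing a path does not change $N$, and the crossing number of a concatenation is at least the sum of the crossing numbers of its parts. As in interval scheduling, $N$ can be computed greedily: wait until a crossing is first completed, and start again from that time. If we delete the last step of each greedy crossing, the path falls into $N+1$ pieces, each of diameter less than $r$. Hence
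\begin{equation}\label{eq:diam}
\text{diameter of the path}\;<\;(N+1)r+(\text{total length of its $N$ longest steps}).
\end{equation}
So it suffices to control $N$. We begin with its mean.

\begin{proposition}[Each Crossing Costs $a$]\label{prop:rate}
Every walk whose steps have length at most $\sigma$ satisfies $\E[N_n]\le n\,\E[c(Z_0,Z_1)]/a$.
\end{proposition}

A walk that makes a crossing passes through $\ell$ well-separated checkpoints. We will slow the walk down so that its stationary distribution is almost the distribution of a random checkpoint. Since the walk can be near only one of the $\ell$ checkpoints at a time, cheap crossings would contradict \eqref{eq:slow}.

\begin{proof}
Both sides are averages over the irreducible components of the chain, so we may assume that it is irreducible. We may also assume that some two states are at distance at least $r$, as otherwise $N_n=0$. Then every state is at distance at least $4\ell\sigma$ from some other state. Let $\gamma=\E[c(Z_0,Z_1)]$.

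\emph{Rounds.} A \defn{round} begins at a state that we call its anchor. For $i=1,\ldots,\ell$, its $i$-th \defn{checkpoint} is the first time at which the distance from the anchor is at least $3i\sigma$. The round ends at the $\ell$-th checkpoint, and the next round begins there. At the $i$-th checkpoint, the distance from the anchor lies in $[3i\sigma,(3i+1)\sigma)$. So the locations of the checkpoints in a round are pairwise more than $2\sigma$ apart, and the round has diameter less than $r$.

By irreducibility, rounds have finite expected length. The anchors form a finite Markov chain. Let $\alpha$ be a stationary distribution of that chain which is supported on one recurrent class, and let $A$ be the expected length of a round started from $\alpha$. Such a round also ends in distribution $\alpha$. So the vector of its expected numbers of visits to each state, with the final time excluded, is $P$-invariant. This vector therefore equals $A\pi$. (The identity is standard; see \cite[Chapter 2]{AF02}.)

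Run the chain from $\alpha$. Every crossing has the end of a round strictly inside it, and each such time is strictly inside at most $n$ of the windows $[t,t+n]$. By the ergodic theorem, the long-run number of rounds per step is $1/A$, and the long-run average crossing number of the windows is the stationary expectation $\E[N_n]$. Thus $\E[N_n]\le n/A$. It remains to prove that $A\ge\theta$ for every $\theta>0$ with $\theta\gamma\le a$.

\emph{Slowing down.} Let $\nu$ be the distribution of the location of a uniformly random checkpoint in a round started from $\alpha$. Set
\[
\pi'=(1-\varepsilon/2)\,\nu+(\varepsilon/2)\,\pi,\qquad h(x)=\frac{\theta}{L}\cdot\frac{\pi(x)}{\pi'(x)},
\]
where $L$ is an integer large enough that $h\le1$. Let $Z'$ be the chain that, from $x$, takes a $P$-step with probability $h(x)$ and otherwise stays put. Since $\pi'(x)h(x)P(x,y)=(\theta/L)\pi(x)P(x,y)$, this chain is reversible with respect to $\pi'$, and its stationary cost per step is $\theta\gamma/L\le a/L$. So \eqref{eq:slow} applies to it for all $t\le L$. In terms of
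\[
g(x)=\frac1L\sum_{t=1}^L\Pr[d(x,Z'_t)\le\sigma\mid Z'_0=x],
\]
this gives $\sum_x\pi'(x)g(x)\ge\varepsilon$. As $0\le g\le1$, it follows that $\sum_x\nu(x)g(x)\ge\varepsilon/2$.

\emph{Double counting.} Now start $Z'$ from $\alpha$, and let $t_1<\cdots<t_\ell$ be the checkpoints of its first round. Slowing down does not change the distribution of their locations, and
\[
\E[t_\ell]=\sum_x\frac{A\pi(x)}{h(x)}=\frac{AL}{\theta}.
\]
Count the pairs $(i,t)$ with $t_i<t\le t_i+L$ and $d(Z'_{t_i},Z'_t)\le\sigma$. By the strong Markov property, the expected number of pairs is $\ell L\sum_x\nu(x)g(x)\ge2L$. On the other hand, the checkpoints are more than $2\sigma$ apart, so each $t\in\{1,\ldots,t_\ell+L\}$ is in at most one pair. Hence $2L\le AL/\theta+L$, which says that $A\ge\theta$.
\end{proof}

\section{Restarting the Walk: A Law of Diminishing Growth}\label{sec:restart}

We would like to say that, after each crossing, another cheap crossing is unlikely. This can fail from individual states, as the biased walk on a path shows. We will prove that it holds in a spectral sense, which is all that a stationary walk needs.

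To express ``cheap,'' we kill the walk at a rate proportional to what it spends. Call a step \defn{short} if its length is at most $\sigma$, and \defn{long} otherwise. Define the normalized cost
\[
\bar c(x,y)=\begin{cases}c(x,y)/a&\text{if }d(x,y)\le\sigma,\\ 1&\text{otherwise.}\end{cases}
\]
Fix $\lambda>1$. A nonnegative matrix $Q$ on $\Omega$ is \defn{$\lambda$-mortal} if $\pi(x)Q(x,y)=\pi(y)Q(y,x)$ for all $x,y$, and if the killing probabilities $\kappa(x)=1-\sum_yQ(x,y)$ satisfy
\begin{equation}\label{eq:mortal}
\kappa(x)>0\qquad\text{and}\qquad\kappa(x)\ge\lambda\sum_yQ(x,y)\,\bar c(x,y)
\end{equation}
for all $x$, with the convention $0\cdot\infty=0$. The \defn{$Q$-walk} moves from $x$ to $y$ with probability $Q(x,y)$, and dies with probability $\kappa(x)$.

For a path $\omega=(x_0,\ldots,x_t)$ of any length $t\ge0$, let $Q(\omega)=\prod_{i=1}^tQ(x_{i-1},x_i)$. The \defn{weight} of $\omega$ is $\pi(x_0)Q(\omega)$. A path and its reversal have the same weight.

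\begin{proposition}[Law of Diminishing Growth]\label{prop:dim}
Let $Q$ be $\lambda$-mortal and let $\rho=8\lambda^{-1/9}$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item For all $n\ge0$ and $j\ge1$, the paths of length $n$ with $N\ge j$ have total weight at most $\rho^j$.
\item Let $w_j$ be the total weight of the paths, of all lengths, with $N\ge j$. Then $w_{i+j}\le\rho^jw_i$ for all $j\ge0$ and all even $i\ge0$.
\end{enumerate}
\end{proposition}

We use the following notation in the proof. Let $\ip fg=\sum_x\pi(x)f(x)g(x)$ and $G=\sum_{t\ge0}Q^t=(I-Q)^{-1}$. Both $Q$ and $G$ are self-adjoint for this inner product. Since $g(x)g(y)\le(g(x)^2+g(y)^2)/2$, every function $g$ satisfies
\begin{equation}\label{eq:form}
\ip{(I-Q)g}{g}\ge\ip{\kappa}{g^2}.
\end{equation}

\subsection{Crossings Inside a Set}

The first step is to localize Proposition \ref{prop:rate}. For a nonempty $U\subseteq\Omega$, let $Q_U$ be obtained from $Q$ by keeping only the short steps with both ends in $U$. For $x\in U$, let $\phi_U(x)$ be the expected crossing number of the entire life of the $Q_U$-walk from $x$. This is finite, because the lifetime has a geometric tail. Set $\phi_U=0$ outside $U$.

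\begin{lemma}\label{lem:local}
If $f\ge0$ and $\psi=Gf$, then $\ip f{\phi_U}\le\lambda^{-1}\,(\max_U\psi)\,\ip\kappa{\one_U}$.
\end{lemma}

\begin{proof}
For $x\in U$, let $\kappa_U(x)=1-\sum_yQ_U(x,y)$. Consider the chain on $U$ that follows the $Q_U$-walk, except that, instead of dying, it stays put for one step and \emph{marks} that step. Started from $\pi$ conditioned on $U$, this is a walk with only short steps.

Any given step is a marked step at $x$ with probability $\pi(x)\kappa_U(x)/\pi(U)$. The stretch between that step and the next marked step is a copy of the $Q_U$-walk from $x$. Truncate each stretch to its first $L$ steps, and let $\phi_U^{L}$ be the corresponding truncation of $\phi_U$. The truncated stretches that follow marks among the first $n$ steps are disjoint, and they end by time $n+L$. So Proposition \ref{prop:rate} and \eqref{eq:mortal} give, after multiplying by $\pi(U)$,
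\[
n\,\ip{\kappa_U}{\phi_U^L}\le(n+L)\sum_{x,y\in U}\pi(x)Q_U(x,y)\,\bar c(x,y)\le\frac{n+L}{\lambda}\,\ip\kappa{\one_U}.
\]
Letting $n\to\infty$ and then $L\to\infty$, we get $\ip{\kappa_U}{\phi_U}\le\lambda^{-1}\ip\kappa{\one_U}$.

Now let $\xi=(I-Q_U)\phi_U$, which is supported on $U$. Deleting the first step of a path cannot increase its crossing number, so $\xi\ge0$. Thus $\phi_U=\sum_tQ_U^t\,\xi\le G\xi$, and
\[
\ip f{\phi_U}\le\ip f{G\xi}=\ip\psi\xi\le(\max_U\psi)\,\ip{\one_U}\xi.
\]
Finally, $\ip{\one_U}\xi=\ip{(I-Q_U)\one_U}{\phi_U}=\ip{\kappa_U}{\phi_U}$.
\end{proof}

\subsection{Most Paths Have No Crossing}

Fix any function $f\ge0$, and define the \defn{mass} of a path $(x_0,\ldots,x_t)$ to be its weight multiplied by $f(x_0)f(x_t)$. The total mass of all paths is $W=\ip f{Gf}$. One can think of $f$ as an adversary's attempt to favor the states at which crossings are cheap. The attempt fails, because the same $f$ is used at both ends of the path.

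\begin{lemma}\label{lem:mass}
The paths with $N\ge1$ have total mass at most $8\lambda^{-1/9}W$.
\end{lemma}

\begin{proof}
Let $\psi=Gf$ and $B=\lambda^{1/9}$. We need only consider paths with $f(x_0)>0$, and these have $\psi(x_0)>0$. The plan is to show that $\psi$ is roughly constant along most paths, and then to apply Lemma \ref{lem:local} to its level sets.

We will repeatedly \emph{cut} paths. The paths that extend a given prefix $\omega=(x_0,\ldots,x_s)$ have total mass
\begin{equation}\label{eq:cut}
\pi(x_0)f(x_0)\,Q(\omega)\,\psi(x_s).
\end{equation}
If we cut each path at the first time that some event occurs, then the sum of $Q(\omega)$ over the resulting prefixes from $x_0$ is at most the probability that the event occurs for the $Q$-walk from $x_0$. Note also that $\sum_x\pi(x)f(x)\psi(x)=W$. We set aside four types of paths.

\begin{enumerate}
\item \emph{Paths on which $\psi$ drops to $\psi(x_0)/B$ or below.} Cut at the first such time. By \eqref{eq:cut}, the total mass is at most $W/B$.

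\item \emph{Paths that end with $\psi(x_t)\ge B\psi(x_0)$.} Their reversals are of the first type, and reversal preserves mass. So the total mass is at most $W/B$.

\item \emph{Paths, not of the second type, on which $\psi$ reaches $B^2\psi(x_0)$.} On such a path, $\psi$ later falls below $B\psi(x_0)$. Cut at the first time that it does so. Since $Q\psi=\psi-f\le\psi$, the value of $\psi$ along the $Q$-walk is a nonnegative supermartingale, if we set it to $0$ after death. It therefore reaches $B^2\psi(x_0)$ with probability at most $B^{-2}$. By \eqref{eq:cut}, the total mass is at most $B^{-2}\cdot BW=W/B$.

\item \emph{Paths that contain a long step.} Summing over the parts before and after a long step $(x,y)$, and reversing the first part, bounds the total mass by
\[
\sum_{(x,y)\text{ long}}\pi(x)Q(x,y)\psi(x)\psi(y)\le\sum_{(x,y)\text{ long}}\pi(x)Q(x,y)\psi(x)^2\le\frac{\ip\kappa{\psi^2}}\lambda\le\frac W\lambda.
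\]
The three inequalities use symmetry, \eqref{eq:mortal} and \eqref{eq:form}, respectively.
\end{enumerate}

Consider any remaining path, and let $i$ be the integer with $B^i\le\psi(x_0)<B^{i+1}$. The path takes only short steps, and it stays in
\[
U_i=\{x: B^{i-1}<\psi(x)<B^{i+3}\}.
\]
If it has a crossing, cut it when the first crossing is completed. The $Q_{U_i}$-walk from $x_0$ completes a crossing with probability at most $\phi_{U_i}(x_0)$. So, by \eqref{eq:cut} and Lemma \ref{lem:local}, the paths in question have total mass at most
\[
B^{i+3}\ip f{\phi_{U_i}}\le\frac{B^{2i+6}}\lambda\ip\kappa{\one_{U_i}}\le\frac{B^8}\lambda\ip{\kappa}{\psi^2\one_{U_i}}.
\]
Each state lies in at most four of the sets $U_i$. By \eqref{eq:form}, the sum over $i$ is at most $4B^8W/\lambda=4W/B$. Altogether, the mass is at most $7W/B+W/\lambda\le8W/B$.
\end{proof}

\subsection{From One Crossing to Many}

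\begin{proof}[Proof of Proposition \ref{prop:dim}]
Let $T(x,y)$ be the probability that the $Q$-walk from $x$ completes its first crossing at $y$. Since $N$ can be computed greedily,
\begin{equation}\label{eq:TG}
(T^jG)(x,y)=\sum_{\omega\text{ from $x$ to $y$ with }N\ge j}Q(\omega).
\end{equation}
Let $\rho_0$ be the spectral radius of $T$. The adjoint $T^*$ with respect to $\ip\cdot\cdot$ is a nonnegative matrix. By the Perron--Frobenius theorem, there is a nonzero $f\ge0$ with $T^*f=\rho_0f$. By \eqref{eq:TG} and Lemma \ref{lem:mass},
\[
\rho_0\ip f{Gf}=\ip f{TGf}\le\rho\,\ip f{Gf}.
\]
Since $\ip f{Gf}>0$, we conclude that $\rho_0\le\rho$.

To prove (i), let $F(x,y)$ be the sum of $Q(\omega)$ over the paths of length $n$ from $x$ to $y$ with $N\ge j$. Reversing paths shows that $F$ is self-adjoint. A concatenation of $m$ such paths has $N\ge jm$, so $F^m\one\le T^{jm}\one$ pointwise. Taking $m$-th roots of the largest entries and letting $m\to\infty$, we see that $F$ has spectral radius at most $\rho^j$. As $F$ is self-adjoint, the total weight $\ip\one{F\one}$ is at most $\rho^j\ip\one\one=\rho^j$.

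To prove (ii), let $[g,h]=\ip{(I-Q)g}h$, which is an inner product by \eqref{eq:form}. For any functions $f_1$ and $f_2$, we have $[Gf_1,TGf_2]=\ip{f_1}{TGf_2}$. By \eqref{eq:TG} and path reversal, this is symmetric in $f_1$ and $f_2$. So $T$ is self-adjoint for $[\cdot,\cdot]$, and its norm for this inner product is $\rho_0$. With $g=T^{i/2}G\one$, we obtain
\[
w_{i+j}=\ip\one{T^{i+j}G\one}=[g,T^jg]\le\rho^j[g,g]=\rho^jw_i.\qedhere
\]
\end{proof}

\section{Bounded Steps: The Chernoff Bound}\label{sec:chernoff}

\subsection{The Upper Bound}

Given a walk, a number $\lambda>1$, and $\beta\in(0,1)$, there are two natural ways to build a $\lambda$-mortal matrix. Let $u(x)=\sum_yP(x,y)\bar c(x,y)$, and define
\begin{equation}\label{eq:kernels}
Q_1(x,y)=\beta P(x,y)e^{-\lambda\bar c(x,y)},\qquad Q_2(x,y)=\beta P(x,y)e^{-\lambda(u(x)+u(y))}.
\end{equation}
Both have the required symmetry, and both have $\kappa\ge1-\beta$. The rest of \eqref{eq:mortal} follows from $ze^{-z}\le1-e^{-z}$:
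\begin{align*}
\lambda\sum_yQ_1(x,y)\bar c(x,y)&\le\sum_yP(x,y)\big(1-e^{-\lambda\bar c(x,y)}\big)\le1-\sum_yQ_1(x,y),\\
\lambda\sum_yQ_2(x,y)\bar c(x,y)&\le\lambda u(x)e^{-\lambda u(x)}\le1-e^{-\lambda u(x)}\le1-\sum_yQ_2(x,y).
\end{align*}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $v<ka$. Set $j=\lceil(8e^2)^9k\rceil$ and $\lambda=ja/v>1$. All steps are short, so $\bar c=c/a$ on each of them. If $S_n\le v$, then the $Q_1$-weight of $(Z_0,\ldots,Z_{n-1})$ is at least $\beta^ne^{-j}$ times its probability. If $V_n\le v$, then $\sum_{t<n}u(Z_t)\le v/a$, so its $Q_2$-weight is at least $\beta^ne^{-2j}$ times its probability.

Let $\mathcal E$ be either of the events $\{S_n\le v\}$ and $\{V_n\le v\}$. Applying Proposition \ref{prop:dim}(i) and letting $\beta\to1$ gives
\[
\Pr[N_{n-1}\ge j\text{ and }\mathcal E]\le\left(8e^2\Big(\frac v{ja}\Big)^{1/9}\right)^j\le\Big(\frac v{ka}\Big)^{j/9}\le\Big(\frac v{ka}\Big)^k.
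\]
If instead $N_{n-1}<j$, then \eqref{eq:diam} gives $D_n\le D_{n-1}+\sigma<j(r+\sigma)$. Since $r+\sigma\le41\sigma/\varepsilon$, this is at most $Ck\sigma/\varepsilon$.
\end{proof}

The two regimes of Bennett's inequality correspond to two choices of group size, just as they do for coin flips.

\begin{proof}[Proof of Corollary \ref{cor:bennett}]
By \eqref{eq:diff}, $X$ is $(a,K\sqrt a,\varepsilon)$-slow for every $a>0$. For small deviations, take $a=2v/k^2$, so that $\sigma=\sqrt{2\mu}/k\ge1$, and apply Theorem \ref{thm:main} with $k^2$ in place of $k$. For large deviations, take $a=K^{-2}$, so that $\sigma=1$, and apply it with $s\mu$ in place of $k$.
\end{proof}

\subsection{The Lower Bound}

We now prove Theorem \ref{thm:lower}. As in \cite{Kus25}, we split time into about $k^2$ groups and ask each group for an event of constant probability. The space is designed so that the distances gained by the groups add up.

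Place $b$ bits at each site of $\mathbb Z$. A point of $X_b$ consists of a \emph{position} in $\mathbb Z$ and a setting of the bits with finitely many ones. The \defn{span} of two points is the length of the shortest interval that contains both positions and every site at which some bit differs. Their distance is their span plus the number of bits that differ. This is a metric, since the intervals for $(x,y)$ and $(y,z)$ share the position of $y$.

\begin{lemma}\label{lem:lamp}
The space $X_b$ has Markov type $2$ with constant $46b$.
\end{lemma}

\begin{proof}
Run any walk for $t$ steps, and let $\gamma=\E[d(Z_0,Z_1)^2]$. Let $J$ be the length of the longest step, and let $R$ be the difference between the largest and smallest positions visited. Every site that changes is within $J$ of a visited position, so the span of $Z_0$ and $Z_t$ is at most $R+2J$. Either $J=0$ and the walk has not moved, or $J\ge1$. In both cases, $d(Z_0,Z_t)\le2b(R+3J)$.

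We have $\E[J^2]\le t\gamma$. By \cite[Lemma 5.1]{NPSS06}, every real function $g$ of the state satisfies
\[
\E\Big[\max_{s\le t}\,(g(Z_s)-g(Z_0))^2\Big]\le100\,t\,\E[(g(Z_1)-g(Z_0))^2].
\]
Applying this to the position, which is $1$-Lipschitz, gives $\E[R^2]\le400t\gamma$. Therefore $\|d(Z_0,Z_t)\|_2\le2b(20+3)\sqrt{t\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Use only the sites $0,\ldots,4n$. In one step, the walk resamples a random bit at its current site, moves by $\pm1$, and resamples a random bit at its new site. A move that would leave the interval is skipped. The transition matrix is symmetric, so the uniform distribution makes this a walk. Its steps have length at most $3$, and dividing the metric by $3$ at the end will affect only the constants.

With probability at least $1/2$, the initial position lies in $[n,3n]$. Condition on this, so that the position performs a simple random walk for $n$ steps. Form $g=\lfloor k^2\rfloor$ consecutive groups of $m=\lfloor n/g\rfloor\ge b^2$ steps each. Say that two steps \emph{collide} if they begin by resampling the same bit. (Every step collides with itself.) Call a group \defn{good} if:
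\begin{enumerate}[noitemsep]
\item the position increases by at least $\sqrt m/2$ over the group;
\item the position stays within $6\sqrt m$ of its value at the start of the group;
\item at most $180m^{3/2}/b$ ordered pairs of steps in the group collide.
\end{enumerate}
The first event has probability at least $3/32$, by symmetry and the Paley--Zygmund inequality. The second fails with probability at most $1/36$, by Kolmogorov's inequality. A simple random walk is back at its start after $t$ steps with probability at most $t^{-1/2}$, so the expected number of colliding pairs is at most $m+4m^{3/2}/b\le5m^{3/2}/b$. Hence the third event also fails with probability at most $1/36$. So the groups are good independently, each with probability at least $3/32-1/18\ge1/32$.

Suppose that all groups are good. By the third event and Cauchy--Schwarz, each group resamples at least $b\sqrt m/180$ distinct bits. By the first two events, each site is visited by at most $25$ groups. So at least $gb\sqrt m/4500$ distinct bits are resampled. Given the positions and the choices of which bits to resample, each resampled bit ends up different from its initial value independently with probability $1/2$. Thus at least half of them differ with probability at least $1/2$. Since $g\sqrt m\ge k\sqrt n/2$, we conclude that
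\[
\Pr\left[d(Z_0,Z_n)\ge\frac{kb\sqrt n}{18000}\right]\ge\frac14\cdot32^{-k^2}.
\]
Together with Lemma \ref{lem:lamp}, this proves the theorem.
\end{proof}

\section{Generalizing to a Burkholder--Davis--Gundy Inequality}\label{sec:bdg}

So far we have used only the first part of Proposition \ref{prop:dim}. The second part compares one tail probability to another, and this lets us combine the bounds from different scales. As a result we can allow steps of any size. Other exponents require no extra work, so we include them.

\begin{theorem}[Burkholder--Davis--Gundy Inequality in a Metric Space]\label{thm:bdg}
Let $p\ge1$, $K\ge1$ and $\varepsilon\in(0,1]$. Suppose that every walk in $X$ satisfies
\begin{equation}\label{eq:diffp}
\Pr\Big[d(Z_0,Z_t)^p\le K^p\,t\,\E[d(Z_0,Z_1)^p]\Big]\ge\varepsilon\qquad\text{for all }t\ge1.
\end{equation}
Then every walk in $X$ satisfies, for all $n\ge1$ and $q\ge1$,
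\[
\|D_n\|_q\le\frac{CK}\varepsilon\,q^{1-1/p}\,\Big\|\Big(\sum_{t=1}^nd(Z_{t-1},Z_t)^p\Big)^{1/p}\Big\|_q.
\]
\end{theorem}

\begin{proof}
Let $c=d^p$, let $\ell=\lceil4/\varepsilon\rceil$, and let $j$ be the even integer in $[q,q+2)$. We first run the walk for an independent random number $\zeta$ of steps, where $\Pr[\zeta\ge t]=\beta^t$ and $\beta=e^{-q/n}$. The crossing length $r$ will now vary, so write $N(r)$ for the crossing number of $(Z_0,\ldots,Z_\zeta)$. Let $R$ be the largest $r>0$ with $N(r)\ge j$, or $0$ if there is none, and let $H=(S_\zeta/j)^{1/p}$.

\emph{Two deterministic facts.} Applying \eqref{eq:diam} with $r\downarrow R$, and then H\"older's inequality, gives
\begin{equation}\label{eq:DR}
D_\zeta\le j(R+H).
\end{equation}
Next, for every $r>0$,
\begin{equation}\label{eq:split}
R\ge8r\ \text{ and }\ S_\zeta\le jr^p/2\qquad\Longrightarrow\qquad N(r)\ge2j.
\end{equation}
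Indeed, at most $j/2$ steps are longer than $r$. So at least $j/2$ of the $j$ crossings of length $8r$ contain no such step. By \eqref{eq:diam}, each of these contains four successive crossings of length $r$.

\emph{Comparing tails.} Fix $r>0$, and set $\sigma=r/(8\ell)$ and $a=(\sigma/K)^p$. By \eqref{eq:diffp}, $X$ is $(a,\sigma,\varepsilon)$-slow. Since $K\ge1$, we have $\bar c\le c/a$ for long steps as well as short ones. Let $\bar S\le S_\zeta/a$ be the total normalized cost of the first $\zeta$ steps. Take $\lambda=(128e)^9$, so that $\rho=1/(16e)$, and use the matrix $Q_1$ from \eqref{eq:kernels}. Then $(1-\beta)w_i=\E[e^{-\lambda\bar S}\one_{N(r)\ge i}]$ for every $i$. As $j$ is even, Proposition \ref{prop:dim}(ii) gives $w_{2j}\le\rho^jw_j$, and therefore
\[
\Pr[N(r)\ge2j\text{ and }\lambda\bar S\le j]\le(e\rho)^j\Pr[N(r)\ge j]=16^{-j}\Pr[R\ge r].
\]
Let $K'=8\ell\lambda K$, which is $O(K/\varepsilon)$. If $K'H\le r$, then both $\lambda\bar S\le j$ and $S_\zeta\le jr^p/2$. So \eqref{eq:split} gives
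\[
\Pr[R\ge8r]\le16^{-j}\Pr[R\ge r]+\Pr[K'H>r]\qquad\text{for all }r>0.
\]
Integrating against $qr^{q-1}\,dr$, we get $8^{-q}\E[R^q]\le16^{-j}\E[R^q]+\E[(K'H)^q]$. The variable $R$ is bounded because $\Omega$ is finite, and $16^{-j}\le8^{-q}/2$. Hence $\|R\|_q\le16K'\|H\|_q$. By \eqref{eq:DR},
\begin{equation}\label{eq:geo}
\|D_\zeta\|_q\le17K'j^{1-1/p}\,\|S_\zeta^{1/p}\|_q.
\end{equation}

\emph{Returning to a fixed time.} Since $\Pr[\zeta\ge n]=e^{-q}$, we have $\|D_n\|_q\le e\|D_\zeta\|_q$. In the other direction, split time into blocks of $n$ steps, and let $S^{(i)}$ be the cost of block $i=0,1,\ldots$. Then $S_\zeta^{1/p}\le\sum_i\one_{\zeta\ge in}\,(S^{(i)})^{1/p}$. By stationarity and the independence of $\zeta$,
\[
\|S_\zeta^{1/p}\|_q\le\sum_{i\ge0}e^{-i}\,\|S_n^{1/p}\|_q\le2\,\|S_n^{1/p}\|_q.
\]
Substituting both estimates into \eqref{eq:geo}, and using $j\le3q$, completes the proof.
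\end{proof}

We end by recording what this says about Markov type. Following \cite{DLP13}, $X$ \defn{$L$-threshold-embeds} into a metric space $Y$, where $L\ge1$, if for every $\tau>0$ there is a nonconstant Lipschitz map $\varphi_\tau:X\to Y$ such that $d(x,y)\ge\tau$ implies $d_Y(\varphi_\tau(x),\varphi_\tau(y))\ge\tau\|\varphi_\tau\|_{\mathrm{Lip}}/L$.

\begin{corollary}\label{cor:type}
Let $1\le p\le2$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If every walk in $X$ satisfies \eqref{eq:diffp}, then $X$ has Markov type $p$ with constant $O(K/\varepsilon)$.
\item If $X$ $L$-threshold-embeds into any metric space of Markov type $p$ with constant $M$, then $X$ has Markov type $p$ with constant $O(LM)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is Theorem \ref{thm:bdg} with $q=p$. For (ii), apply Markov's inequality to the walk $\varphi_\tau(Z_t)$. This gives $\Pr[d(Z_0,Z_t)\ge\tau]\le(LM/\tau)^p\,t\,\E[d(Z_0,Z_1)^p]$ for every $\tau>0$. So \eqref{eq:diffp} holds with $K=2LM$ and $\varepsilon=1/2$, and (i) applies.
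\end{proof}

Part (ii) was proved in \cite[Theorem 1.7]{DLP13} when the target is a $p$-uniformly smooth Banach space. Part (i) can also be read as a lower bound that holds in every metric space. If the best Markov type $2$ constant of $X$ is a sufficiently large number $M$, then some walk in $X$, at some time $t$, is at distance $\Omega(M)\cdot\sqrt{t\,\E[d(Z_0,Z_1)^2]}$ from its start with probability more than $99\%$.

\begin{thebibliography}{99}

\bibitem{AF02}
David Aldous and James Allen Fill.
\newblock {\em Reversible Markov Chains and Random Walks on Graphs}.
\newblock Unfinished monograph, 2002.

\bibitem{ANN18}
Alexandr Andoni, Assaf Naor, and Ofer Neiman.
\newblock Snowflake universality of Wasserstein spaces.
\newblock {\em Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, 51, 2018.

\bibitem{Bal92}
Keith Ball.
\newblock Markov chains, Riesz transforms and Lipschitz maps.
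\newblock {\em Geometric and Functional Analysis}, 2:137--172, 1992.

\bibitem{Bur73}
Donald L. Burkholder.
\newblock Distribution function inequalities for martingales.
\newblock {\em Annals of Probability}, 1:19--42, 1973.

\bibitem{Car85}
Thomas Keith Carne.
\newblock A transmutation formula for Markov chains.
\newblock {\em Bulletin des Sciences Math\'ematiques}, 109, 1985.

\bibitem{DLP13}
Jian Ding, James R. Lee, and Yuval Peres.
\newblock Markov type and threshold embeddings.
\newblock {\em Geometric and Functional Analysis}, 23, 2013. arXiv:1208.6088.

\bibitem{Gil98}
David Gillman.
\newblock A Chernoff bound for random walks on expander graphs.
\newblock {\em SIAM Journal on Computing}, 27, 1998.

\bibitem{HJ74}
J{\o}rgen Hoffmann-J{\o}rgensen.
\newblock Sums of independent Banach space valued random variables.
\newblock {\em Studia Mathematica}, 52, 1974.

\bibitem{Kus25}
William Kuszmaul.
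\newblock A simple and combinatorial approach to proving Chernoff bounds and their generalizations (with almost no algebra).
\newblock arXiv:2501.03488, 2025.

\bibitem{LZ88}
Terry J. Lyons and Weian Zheng.
\newblock A crossing estimate for the canonical process on a Dirichlet space and a tightness result.
\newblock {\em Ast\'erisque}, 157--158, 1988.

\bibitem{Maz11}
Vladimir Maz'ya.
\newblock {\em Sobolev Spaces}.
\newblock Springer, second edition, 2011.

\bibitem{NP08}
Assaf Naor and Yuval Peres.
\newblock Embeddings of discrete groups and the speed of random walks.
\newblock {\em International Mathematics Research Notices}, 2008.

\bibitem{NPSS06}
Assaf Naor, Yuval Peres, Oded Schramm, and Scott Sheffield.
\newblock Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces.
\newblock {\em Duke Mathematical Journal}, 134:165--197, 2006. arXiv:math/0410422.

\bibitem{Oht09}
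Shin-ichi Ohta.
\newblock Markov type of Alexandrov spaces of nonnegative curvature.
\newblock {\em Mathematika}, 55, 2009. arXiv:0707.0102.

\bibitem{Pin94}
Iosif Pinelis.
\newblock Optimum bounds for the distributions of martingales in Banach spaces.
\newblock {\em Annals of Probability}, 22:1679--1706, 1994.

\bibitem{Var85}
Nicholas Th. Varopoulos.
\newblock Long range estimates for Markov chains.
\newblock {\em Bulletin des Sciences Math\'ematiques}, 109, 1985.

\end{thebibliography}

\end{document}
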